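# Dual Learning: Accuracy Limits and the Number of Languages Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual learning improves translators by requiring that a sentence survive a round trip, and multi-step dual learning routes the trip through further languages. Zhao et al. (2020) express the resulting accuracy through the probability that training repairs a failed reconstruction, and leave open how large that probability can be. We study their cluster model with independent translation errors and prove bounds that hold for every learner. With two languages and an accurate forward translator, we determine the optimal error to first order. Zero reconstruction error multiplies it by $(3-q)/2$, where $q$ is the backward accuracy, and is worse than no training at all if $q<2-\sqrt3$. With many languages and weak translators, we determine the limit of the optimal accuracy. For $k$ languages, translators of accuracy $p$ and superpolynomially many meanings, it is the squared fraction of vertices in the 2-core of a random graph of average degree $2kp$. The threshold is thus $1/(2p)$ languages. For polynomially many meanings, a denser core takes the place of the 2-core.

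## 1 INTRODUCTION

Translators between several languages can be checked against one another without any labels, because a sentence sent around a loop of languages should keep its meaning. Dual learning (He et al., 2016) turns this check into a training signal.

Zhao et al. (2020) analyzed this method in a model where each language consists of finitely many clusters of synonymous sentences. They also proposed multi-step dual learning, whose loops pass through auxiliary languages. Their theorems give the final accuracy in terms of what training does to the sentences that were not reconstructed initially. They then consider a *proportionality hypothesis*: newly reconstructed sentences are correct at the same rate as those reconstructed before. With zero reconstruction error, this hypothesis predicts nearly perfect accuracy whenever accidental reconstructions are rare.

Whether the translators contain enough information for such an outcome is a separate matter. We address two questions:

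- *How accurate can any form of dual learning be, and what does zero reconstruction error cost?*
- *How many languages are needed to turn weak translators into a good one?*

### 1.1 OUR CONTRIBUTIONS

We take $k$ languages with $n$ meanings each, and translators that err independently on each input. The learner sees all translators in full and has unlimited computing power.

**Limits of dual learning.** Theorem 1 bounds the accuracy of every learner, with and without zero reconstruction error. Theorem 2 shows that for two languages both bounds are tight to first order in the forward error. Under their hypothesis, Zhao et al. obtain an improvement whenever the backward accuracy exceeds $1/n$. For an accurate forward translator and zero reconstruction error, the true threshold is $2-\sqrt3\approx0.268$.

**Limits of multi-step dual learning.** Our main result, Theorem 3, gives the limit of the optimal accuracy when $2kp\to c$. If $n$ is superpolynomial in $k$, the limit is
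$$\big(1-(1+c\theta)\mathrm e^{-c\theta}\big)^2,\qquad\text{where $\theta$ is the largest root of }\theta=1-\mathrm e^{-c\theta}.$$
If $n=k^{a+o(1)}$, we find the sharp threshold for every $a>1$, and the limit for all but countably many $a$. For large $n$, checking loops of slightly more than logarithmic length attains the optimum in polynomial time (Theorem 4).

### 1.2 RELATED WORK

Galanti et al. (2018) pointed out that reconstruction alone cannot identify a translator. H. Zhao, Hu and Risteski (2020) proved an impossibility result for language-invariant representations. Neither result measures what can be extracted from informative initial translators.

Our problem is a form of permutation synchronization. The standard random corruption model there keeps or replaces each pairwise map *as a whole* (Chen et al., 2014, 2016; Ling, 2022; Huroyan and Lerman, 2026). A translator is instead right on some sentences and wrong on others, so each meaning has its own graph of correct translations. The spectral and power-method guarantees in that literature need $kp^2$ to be large, whereas Theorem 3 has $kp^2\to0$. For the related block model with many communities, Chin et al. (2025) locate the information-theoretic threshold up to a constant factor.

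Two lines of work are closest to Theorem 3. Wang and Hu (2026) determine which pairs among a fixed number of shuffled feature tables can be matched. Their criterion involves partitions of the views, as does our union bound in Section 4.3, and their limiting overlap is $0$ or $1$. Our observations are maps, the number of views grows, and the limit is a nontrivial function.

Ding and Du (2023) and Du (2025) connected the matching of two correlated random graphs to the load distribution of Anantharam and Salez (2016). We take from Du the idea of revealing the dense part and proving that the rest is hidden. Du's bounds do not meet at load $1$, where they leave the whole range between the 2-core and the giant component. Load $1$ is the principal case of our problem, and we settle it for our model. To our knowledge, none of the limits below was previously known.

## 2 PRELIMINARIES

We identify each cluster with one sentence, so the language spaces $S_1,\dots,S_k$ are disjoint sets of size $n\ge2$. Sentences are uniformly distributed. Independent uniform bijections $\sigma_i:[n]\to S_i$ assign a sentence to each meaning. The oracle translators are $T^*_{ij}=\sigma_j\sigma_i^{-1}$.

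Each entry $T_{ij}(x)$ of each vanilla translator is generated independently. With some probability it is *faithful* and equals $T^*_{ij}(x)$. Otherwise it is uniform on $S_j$. The probability is $p\in(0,1)$ for $T_{12}$ and $q$ for all other translators.

Let $G$ be the graph on all sentences with arcs $(x,T_{ij}(x))$. For a meaning $m$, let $H_m$ be the graph on $[k]$ that has the arc $(i,j)$ when $T_{ij}(\sigma_i(m))$ is faithful. The $H_m$ are independent copies of a random graph $H$. Components, degrees and cycles ignore directions, and two opposite arcs form a cycle. We write $|H|$ for the number of arcs.

A *learner* is a possibly randomized map from $G$ to a translator $\hat T_{12}$. Its accuracy is $\Pr(\hat T_{12}(x)=T^*_{12}(x))$, over the instance and a uniform $x\in S_1$. This covers any use of loops and of monolingual data. Parallel data enter only through the vanilla translators.

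| Symbol | Meaning |
|---|---|
| $k$, $n$ | numbers of languages and meanings |
| $G$ | observed graph of translations |
| $H_m$ | hidden graph of faithful translations of meaning $m$ |
| $\mathrm{OPT}$ | best accuracy of any learner |
| $\mathrm{OPT}_0$ | best accuracy of a learner whose output is a bijection |

Zero reconstruction error on a loop starting with $\hat T_{12}$ forces $\hat T_{12}$ to be a bijection. Conversely, every bijection extends to translators that are consistent on all loops. So $\mathrm{OPT}_0$ is the best accuracy at zero reconstruction error. If reconstruction fails on an expected fraction $\Gamma$ of $S_1$, then $\hat T_{12}$ is injective on the rest, and its accuracy is at most $\mathrm{OPT}_0+\Gamma$.

Averaged over the instance, the accuracies in the notation of Zhao et al. are $p_{12}=p+(1-p)/n$ and $p^r_{21}=q+(1-q)/n$. Their dependence parameter is $\lambda=0$, and two errors cancel with probability $\delta=1/(n-1)$. Under the proportionality hypothesis and zero reconstruction error, their formula for the accuracy of dual learning is
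$$\frac{p_{12}p^r_{21}}{p_{12}p^r_{21}+\delta(1-p_{12})(1-p^r_{21})}=1-O\Big(\frac1{npq}\Big).\tag{1}$$
Their condition for improvement, $p^r_{21}>\delta/(1+\delta)=1/n$, holds for all $q>0$.

## 3 LIMITS OF DUAL LEARNING

We state the upper bounds for any $k$, so that they also cover the three-language loop. Let $H^\circ$ be $H$ without the arc $(1,2)$. A *type* is a set $A\subseteq[k]$ that contains $1$ but not $2$. Let $\pi_A$ be the probability that $A$ is the component of $1$ in $H^\circ$, and let $R=1-\sum_A\pi_A$.

**Theorem 1.** *For all $n$ and $k$,*
$$\mathrm{OPT}\le R+p(1-R)+\frac{2^{k-2}}n,$$
$$\mathrm{OPT}_0\le R+\frac p{1-p}\sum_A\Big[1-\Big(1-\frac{(1-p)\pi_A}n\Big)^n\Big]+\frac{2^{k-2}}n.$$
*For $k=2$ and $n\to\infty$, the bounds tend to $1-(1-p)(1-q)$ and $q+\frac p{1-p}\big(1-\mathrm e^{-(1-p)(1-q)}\big)$.*

*Proof.* Say that $m$ has type $A$ if $A$ is the component of $1$ in $H_m^\circ$. Meanings without a type contribute at most $R$ to the accuracy, and we reveal them completely.

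A meaning of type $A$ has two halves, $\{\sigma_i(m):i\in A\}$ and $\{\sigma_i(m):i\notin A\}$. For each type, reveal the collections of first and second halves, but not how they are paired. Reveal also all translators other than $T_{12}$, and which of their entries are faithful.

No revealed faithful arc joins two halves. Exchanging the second halves of two meanings of the same type, together with their arcs, therefore preserves both the probability and the revealed information. So, given that information, $T^*_{12}$ restricts to independent uniform bijections $X_A\to Y_A$ between known sets. The translator $T_{12}$ is then generated from $T^*_{12}$ with fresh randomness. There are two cases for $x\in X_A$.

**Case 1: $T_{12}(x)$ is unfaithful.** For this case only, reveal also which entries of $T_{12}$ are faithful. The rest of the bijection $X_A\to Y_A$ is still uniform. The expected number of correct guesses on it is at most one. There are $2^{k-2}$ types, so this case contributes at most $2^{k-2}/n$.

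**Case 2: $T_{12}(x)$ is faithful.** This case has total probability $p(1-R)$, which proves the first bound.

For the second bound, let $N_y=T_{12}^{-1}(y)\cap X_A$ for $y\in Y_A$. The members of $N_y$ are exchangeable under the posterior. So if $y$ receives a faithful entry of $T_{12}$, its source is uniform in $N_y$. A bijection sends only one sentence to $y$, and finds that source with probability at most $1/|N_y|$.

Given that a meaning has type $A$ and a faithful entry in $T_{12}$, the corresponding $|N_y|-1$ is binomial with parameters $n-1$ and $s=(1-p)\pi_A/n$. Hence $\mathbb E[1/|N_y|]=(1-(1-s)^n)/(ns)$. Multiply by $p\pi_A$ and sum over $A$. ∎

**Theorem 2.** *Let $k=2$ and $p=1-\varepsilon$. With absolute implied constants,*
$$1-\mathrm{OPT}=(1-q)\,\varepsilon+O(\varepsilon^2+1/n),$$
$$1-\mathrm{OPT}_0=\tfrac12(1-q)(3-q)\,\varepsilon+O(\varepsilon^2+1/n).$$

*Proof.* The lower bounds on the error follow from Theorem 1, since $1-(1-u/n)^n=u-\frac{n-1}{2n}u^2+O(u^3)$ for $u=\varepsilon(1-q)$.

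For the upper bounds, call $y\in S_2$ an *orphan* if it has no preimage under $T_{12}$. An orphan $y$ *claims* $T_{21}(y)$. Build a bijection as follows.

1. Match each sentence that has exactly one preimage to that preimage.
2. If $y'$ has exactly two preimages, match it to $T_{21}(y')$ if this is one of them. Otherwise match it to the unclaimed preimage if exactly one is unclaimed, and to a random one if not. Match the other preimage to an orphan that claims it, if there is one.
3. Complete the matching arbitrarily.

Draw an arc $m\to m'$ between distinct meanings when $T_{12}(\sigma_1(m))=\sigma_2(m')$. The number $M$ of arcs satisfies $\mathbb EM\le\varepsilon n$ and $\mathbb EM^2\le\varepsilon^2n^2+\varepsilon n$. The expected number of pairs of arcs sharing a vertex is $O(\varepsilon^2n)$, and isolated meanings are translated correctly. It remains to treat components that consist of a single arc $m\to m'$.

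Let $x,y$ and $x',y'$ be the sentences of $m$ and $m'$. Then $y$ is an orphan, and $y'$ has preimages $x,x'$. There are at most $M$ orphans. So the probability that an unfaithful entry of $T_{21}$ at an orphan or at $y'$ lands in $\{x,x'\}$ is at most $2(M+1)/n$. These events cost $O(\varepsilon^2n+1)$ errors in total. Outside them:

- If $T_{21}(y)$ is faithful, there is no error.
- If only $T_{21}(y')$ is faithful, there is at most one error.
- If neither is faithful, there are at most $3/2$ errors on average.

The expected cost of the component is at most $(1-q)q+\frac32(1-q)^2=\frac12(1-q)(3-q)$.

For $\mathrm{OPT}$, keep $T_{12}(x)$ unless $x$ is claimed and shares its image with another sentence. In that case output a claiming orphan. The same analysis gives cost at most $1-q$ per component. ∎

**The proportionality hypothesis.** For fixed $p,q\in(0,1)$ and fixed $k$, the accuracy stays bounded away from $1$ as $n\to\infty$, while (1) tends to $1$. So no learner satisfies the hypothesis at zero reconstruction error in this model.

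**The cost of reconstruction.** For $k=2$, $p=0.7$ and $q=0.1$, zero reconstruction error lowers the limiting accuracy from $0.7$ to less than $0.653$. For $k=3$, $p=0.8$ and $q=0.05$, it lowers it to less than $0.756$. In Theorem 2, the factor $\frac12(1-q)(3-q)$ exceeds $1$ exactly when $q<2-\sqrt3$. The cause is that two sentences with the same translation may be indistinguishable. Keeping both translations gets one of them right, but a bijection has to guess.

## 4 EXTENSION: LIMITS OF MULTI-STEP DUAL LEARNING

We now let the number of languages grow. Throughout this section $q=p$, and
$$k\to\infty,\qquad 2kp\to c\in(0,\infty),\qquad \frac{\log n}{\log k}\to a\in(1,\infty].$$
Put $t=a/(a-1)$, with $t=1$ if $a=\infty$. Then $\log n/\log(np)\to t$. Informally, placing a sentence costs $\log n$ nats and a faithful arc supplies $\log(np)$, so $t$ arcs per sentence are needed. We write "whp" for "with probability tending to one".

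### 4.1 CORES AND THE MAIN THEOREM

The simple graph underlying $H$ is the Erdős–Rényi graph with edge probability $2p-p^2$. The expected number of doubled edges is $O(1)$, and they affect none of the limits below. Let $e(U)$ count the arcs of $H$ inside $U$. The *2-core* is the largest vertex set that induces minimum degree at least two. Let $\theta$ be the largest root of $\theta=1-\mathrm e^{-c\theta}$, and put
$$\theta_2(c)=1-(1+c\theta)\mathrm e^{-c\theta}.$$
This is positive exactly when $c>1$. We use three known results.

**Fact 1** (see Pittel, 1990). Whp the 2-core has $(\theta_2(c)+o(1))k$ vertices. If $c>1$, the giant component has $(\theta+o(1))k$ vertices and $\Omega(k)$ more edges than vertices. It contains all but $o(k)$ vertices of the 2-core, and all other components have size $o(k)$.

**Fact 2** (Luczak and McDiarmid, 2001; Bollobás et al., 2007, Section 3.2). For $c>1$ and $\epsilon>0$ there is $\eta>0$ such that whp, deleting any $\eta k$ or fewer edges leaves a component with at least $(\theta-\epsilon)k$ vertices.

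**Fact 3** (Anantharam and Salez, 2016, Theorems 1 and 2). There is a probability law $\mathcal L_c$, the *load distribution*, such that for every $\tau\ge0$, in probability,
$$\frac1k\max_{U\subseteq[k]}\big(e(U)-\tau|U|\big)\to\Psi_c(\tau):=\int(x-\tau)^+\,d\mathcal L_c(x).$$
Explicitly, let $N$ be Poisson with mean $c$. Then $\Psi_c(\tau)$ is the maximum of $\frac c2\Pr(\xi_1+\xi_2>1)-\tau\Pr(\xi_1+\dots+\xi_N>\tau)$. The maximum is over i.i.d. $\xi_i$, independent of $N$, that have the law of $1-\tau+\xi_1+\dots+\xi_N$ clipped to $[0,1]$.

Write $f_c(\tau)=\mathcal L_c((\tau,\infty))$ and $f_c(\tau-)=\mathcal L_c([\tau,\infty))$.

**Theorem 3.**

*(a) If $a=\infty$, then $\mathrm{OPT}$ and $\mathrm{OPT}_0$ both tend to $\theta_2(c)^2$.*

*(b) If $a<\infty$, then*
$$f_c(t)^2\le\liminf\mathrm{OPT}_0\le\limsup\mathrm{OPT}\le f_c(t-)^2.$$
*In particular, for each $c$, both tend to $f_c(t)^2$ for all but countably many $a$.*

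We first record some elementary properties of $H$. Whp $|H|\le ck$. Let $\nu(H)$ be the largest number of vertex-disjoint cycles. For fixed $\ell$, the expected number of cycles of length at most $\ell$ is $O(1)$, and there are at most $k/\ell$ disjoint longer ones. Hence $\mathbb E\nu(H)=o(k)$.

The function $\phi(U)=e(U)-\tau|U|$ is supermodular, so it has a smallest maximizer $U_\tau(H)$. A set $U$ equals $U_\tau(H)$ if and only if
$$e(U)-e(U\setminus A)>\tau|A|\quad\text{for all nonempty }A\subseteq U,\tag{2}$$
$$e(U\cup B)-e(U)\le\tau|B|\quad\text{for all }B\subseteq[k]\setminus U.\tag{3}$$
Necessity is immediate. For sufficiency, supermodularity and (3) give $\phi(X)\le\phi(X\cap U)$ for every $X$, and (2) gives $\phi(X\cap U)<\phi(U)$ unless $X\supseteq U$.

Using $U_\tau$ as a competitor in Fact 3 at $\tau\pm h$, and letting $h\downarrow0$, we get whp
$$f_c(\tau)-o(1)\le|U_\tau(H)|/k\le f_c(\tau-)+o(1).\tag{4}$$

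### 4.2 THE UPPER BOUND

We reveal a core of every meaning and show that two posterior samples agree on almost nothing else.

If $a=\infty$, let $\tau=1$ and let $U_m$ be the 2-core of $H_m$. If $a<\infty$, fix $\tau\in(1,t)$ and let $U_m=U_\tau(H_m)$. Define $\kappa$ by
$$(1+np)^\tau=n^{1-\kappa}.$$
In both cases $0<\kappa<1$ for large $k$, and $n^\kappa\to\infty$. If $a<\infty$, then moreover $\kappa\to1-\tau/t>0$.

Let $Z$ consist of all $U_m$, all induced graphs $H_m[U_m]$, and all $\sigma_i(m)$ with $i\in U_m$. Call these sentences *pinned* and the others *free*. Given $Z$, the parts of $\Theta=(\sigma_1,\dots,\sigma_k,H_1,\dots,H_n)$ are independent, and each $\sigma_i$ is uniform subject to its pinned values.

The arcs of $H_m$ not inside $U_m$ have their product law conditioned on a *decreasing* event. For $a<\infty$ this event is (3). For $a=\infty$ it says that these arcs form a forest once $U_m$ is contracted to a point. Harris's inequality (1960) states that an increasing and a decreasing event are negatively correlated under a product law. So any $j$ specified arcs of this kind are all present with probability at most $p^j$.

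Let $\Theta'$ be a fresh sample from the posterior given $(G,Z)$. Let $m(x)$ and $m'(x)$ be the meanings of $x$ under $\Theta$ and $\Theta'$. Let $W$ count the ordered pairs of distinct sentences $x,y$, not both pinned, with $m(x)=m(y)$ and $m'(x)=m'(y)$.

**Lemma 1.** $\mathbb EW=o(nk^2)$.

*Proof.* Let $F$ and $F'$ be the sets of faithful arcs with at least one free end under $\Theta$ and $\Theta'$. Put $\nu=\sum_m\nu(H_m)$ if $a<\infty$, and $\nu=0$ if $a=\infty$. Fix $\epsilon>0$ with $1/\epsilon$ an integer, and consider the event
$$\mathcal E=\{W\ge4\epsilon nk^2,\ \ |F|\le cnk,\ \ \nu\le\kappa\epsilon nk/4\}.$$
The last two conditions hold whp, and $W\le nk^2$ always. It therefore suffices to show $\Pr(\mathcal E\mid Z)\to0$ uniformly in $Z$. We condition on $Z$ from now on.

**Step 1: change of measure.** This step is the planting trick (Achlioptas and Coja-Oghlan, 2008; Mossel et al., 2022). Let $Q$ be the law on $G$ under which the faithful arcs listed in $Z$ are present and all other entries are independent and uniform. Given $\Theta$, the density of $G$ with respect to $Q$ is $\Lambda_\Theta=n^{|F|}\mathbf 1[F\subseteq G]$. Let $\Lambda$ be its average over $\Theta$.

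Write $\mathbb E_\otimes$ for expectation when $\Theta,\Theta'$ are independent given $Z$. Relative to the product of that law and $Q$, the triple $(\Theta,\Theta',G)$ has density $\Lambda_\Theta\Lambda_{\Theta'}/\Lambda$. We have $\Pr(\Lambda<1/k)\le1/k$ and $\mathbb E_Q[\Lambda_\Theta\Lambda_{\Theta'}]\le n^{|F\cap F'|}$. Hence
$$\Pr(\mathcal E)\le\frac1k+k\,\mathbb E_\otimes\big[n^{|F\cap F'|}\mathbf 1_{\mathcal E}\big].\tag{5}$$

**Step 2: averaging over the second set of arcs.** Let $J=\{(x,y)\in F:m'(x)=m'(y)\}$, which contains $F\cap F'$. Both $J$ and $\mathcal E$ depend only on $(\Theta,m')$. By Harris's inequality,
$$\mathbb E_\otimes\big[n^{|F\cap F'|}\,\big|\,\Theta,m'\big]=\sum_{I\subseteq J}(n-1)^{|I|}\Pr\nolimits_\otimes(I\subseteq F'\mid m')\le(1+np)^{|J|}.\tag{6}$$

**Step 3: sparsity.** Regard a set $I\subseteq F$ as a graph on all sentences. Let $\rho(I)$ be the number of free sentences minus the number of components with no pinned sentence. We claim
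$$|J|\le\tau\rho(J)+\tau\nu.\tag{7}$$
If $a=\infty$, contracting the pinned sentences of each meaning makes $J$ a forest, so $|J|=\rho(J)$.

If $a<\infty$, a component of $J$ with $v$ free sentences has at most $\tau v$ arcs by (3). It contributes $v$ to $\rho(J)$ if it has a pinned sentence, and $v-1$ otherwise. In the latter case it is either a tree with $v-1$ arcs or one of at most $\nu$ components containing a cycle. This proves (7).

**Step 4: independent labels.** Fix $\Theta$. Let $\tilde{\Pr}$ be the law under which the labels $m'(x)$ of free sentences are independent and uniform on $[n]$. Since $1/s!\le\mathrm e^nn^{-s}$ for every $s$, the law of $m'$ under $\mathbb E_\otimes$ is at most $\mathrm e^{nk}$ times $\tilde{\Pr}$.

For $I\subseteq F$, the event $I\subseteq J$ says that $m'$ is constant on each component of $I$. Pinned sentences in one component already share a label, so $\tilde{\Pr}(I\subseteq J)=n^{-\rho(I)}$. Therefore
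$$\tilde{\mathbb E}\,n^{\rho(J)}=\sum_{I\subseteq F}n^{\rho(I)}\tilde{\Pr}(J=I)\le2^{|F|}.\tag{8}$$

Partition the sentences into *cells* by the value of $(m(x),m'(x))$. Call a cell *large* if it has at least $\epsilon k$ members. If $N$ free sentences lie in large cells, then $W\le2(\epsilon nk^2+Nk)$. So $W\ge4\epsilon nk^2$ implies $N\ge\epsilon nk$.

Each true meaning contains at most $1/\epsilon$ large cells. Take a union bound over a list of $1/\epsilon$ labels for each true meaning, and over a set of at least $\epsilon nk$ free sentences whose labels lie in their lists. For large $k$,
$$\tilde{\Pr}(W\ge4\epsilon nk^2)\le n^{n/\epsilon}\,2^{nk}(\epsilon n)^{-\epsilon nk}\le n^{-\epsilon nk/2}.\tag{9}$$

**Step 5: combining the bounds.** On $\mathcal E$, (7) gives $(1+np)^{|J|}\le n^{\kappa\epsilon nk/4}\,n^{(1-\kappa)\rho(J)}$. Apply (6), pass to $\tilde{\Pr}$, and use Hölder's inequality with exponents $1/(1-\kappa)$ and $1/\kappa$. By (8) and (9),
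$$\mathbb E_\otimes\big[n^{|F\cap F'|}\mathbf 1_{\mathcal E}\big]\le\mathrm e^{nk}\,n^{\kappa\epsilon nk/4}\,2^{cnk}\,n^{-\kappa\epsilon nk/2}=\big(\mathrm e\,2^c\,n^{-\kappa\epsilon/4}\big)^{nk}.$$
Since $n^\kappa\to\infty$, the right side of (5) tends to zero. ∎

*Proof of the upper bounds in Theorem 3.* For $x\in S_i$, $j\ne i$ and $y\in S_j$, let $w_{x,j}(y)=\Pr(T^*_{ij}(x)=y\mid G,Z)$ if $x,y$ are not both pinned, and $0$ otherwise. Then
$$\mathbb EW=\sum_{x,j}\mathbb E\sum_yw_{x,j}(y)^2.$$
The $nk(k-1)$ terms are equal by symmetry, so each is $o(1)$ by Lemma 1. It follows that $\mathbb E\max_yw_{x,j}(y)=o(1)$. Thus, up to probability $o(1)$, a learner is correct only when $x$ and $T^*_{12}(x)$ are both pinned:
$$\mathrm{OPT}\le\Pr(1,2\in U_m)+o(1)=\mathbb E\big[|U_m|^2\big]/k^2+o(1).$$
For $a=\infty$, apply Fact 1. For $a<\infty$, apply (4) and let $\tau\uparrow t$. ∎

### 4.3 A MATCHING LEARNER

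Fix $\tau>1$ and $s,\eta,\zeta>0$. Call a directed graph $K$ on a subset of $[k]$ *rigid* if the following hold for every set $D$ of its arcs.

- **(R1)** $K\setminus D$ has at most $|D|/\tau+\zeta k$ components.
- **(R2)** If $|D|\le\eta k$, then $K\setminus D$ has a component with at least $sk$ vertices.

**Lemma 2.** *If $0<s<f_c(\tau)$, there is $\eta>0$ such that for every $\zeta>0$, whp $H$ has a rigid subgraph.*

*Proof.* Adding an arc changes the maximum in Fact 3 by at most one, so $\Psi_c$ is continuous in $c$. Hence $f_c(\tau)=\sup_{h>0}(\Psi_c(\tau)-\Psi_c(\tau+h))/h$ is lower semicontinuous in $c$. Choose $c'<c$ and $\epsilon>0$ with $f_{c'}(\tau)>s+3\epsilon$.

Write $H=H^-\cup H^+$, where the two graphs are independent, $H^-$ has arc probability $c'/(2k)$, and $H^+$ has arc probability at least $(c-c')/(3k)$. Let $U=U_\tau(H^-)$ and $K=H[U]$. By (4), whp $|U|\ge(s+3\epsilon)k$.

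**(R1).** Suppose $K\setminus D$ has $r_0$ tree components, with union $A$. At most $|A|-r_0+|D|$ arcs of $K$ meet $A$, and at least $\tau|A|$ do by (2). Thus $|D|\ge(\tau-1)|A|+r_0\ge\tau r_0$. The other components number at most $\nu(H)$, which is at most $\zeta k$ whp.

**(R2).** We count sparse cuts and then sprinkle, as in proofs of Fact 2. By (2), every component of $H^-[U]$ contains a cycle. So whp $H^-[U]$ has at most $\eta k$ components and at most $ck$ arcs. A cut of $U$ is determined by its crossing arcs and one bit per component. Hence at most $(2\mathrm ec/\eta)^{\eta k}$ cuts are crossed by $\eta k$ or fewer arcs of $H^-$.

Call a cut *balanced* if both sides have at least $\epsilon k$ vertices. The number of arcs of $H^+$ across a balanced cut is binomial with mean at least $bk$, where $b=2\epsilon^2(c-c')/3$. It is at most $bk/2$ with probability at most $\mathrm e^{-bk/8}$. Choose $\eta<b/2$ with $\eta\log(2\mathrm ec/\eta)<b/8$. Then whp more than $\eta k$ arcs of $K$ cross every balanced cut.

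Now let $|D|\le\eta k$. No union of components of $K\setminus D$ is a side of a balanced cut. If all components had fewer than $\epsilon k$ vertices, some union would have size in $[\epsilon k,2\epsilon k)$ and would be such a side. So some component has at least $\epsilon k$ vertices, and therefore more than $|U|-\epsilon k\ge sk$. ∎

A *copy* of $K$ in $G$ is a choice of $x_i\in S_i$ for each vertex $i$ of $K$, such that $T_{ij}(x_i)=x_j$ for each arc $(i,j)$ of $K$.

**Lemma 3.** *Let $\tau>t$ and $s,\eta>0$. If $\zeta$ is small enough, then whp every copy of every rigid graph contains at least $sk$ sentences with the same meaning.*

*Proof.* Fix any graph $K$ and $D\subseteq K$, and let $K\setminus D$ have $r$ components. In a copy whose unfaithful arcs are exactly $D$, each component has a single meaning. Distinct arcs refer to independent entries. So the expected number of such copies is at most
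$$n^r\,p^{|K|-|D|}\,n^{-|D|}=p^{|K|}\,n^r\,(np)^{-|D|}.\tag{10}$$
Let $g=(1/t-1/\tau)/2$, so that $np\ge n^{1/\tau+g}$ for large $k$. Take $\zeta\le g\eta/2$. If $K$ is rigid and $|D|>\eta k$, then (R1) bounds (10) by $p^{|K|}n^{-g\eta k/2}$. Summing over the vertex set, $K$ and $D$ gives at most
$$2^k(1+2p)^{k^2}n^{-g\eta k/2}=\mathrm e^{O(k)}n^{-g\eta k/2}\to0.$$
So whp every copy of a rigid graph has at most $\eta k$ unfaithful arcs. Now apply (R2). ∎

*Proof of the lower bounds in Theorem 3.* The learner draws $\Theta'$ from the posterior given $G$ alone, and outputs the bijections $\hat T_{ij}=\sigma'_j(\sigma'_i)^{-1}$. The pair $(\Theta',G)$ has the same law as $(\Theta,G)$.

Let $0<s<f_c(t)$. By right-continuity there is $\tau>t$ with $s<f_c(\tau)$. Take $\eta$ from Lemma 2 and $\zeta$ from Lemma 3. For each fixed $m$, whp $H'_m$ has a rigid subgraph, and the corresponding sentences $\sigma'_i(m)$ form a copy of it in $G$. Hence whp at least $sk$ of these sentences have the same true meaning, and $\hat T$ translates correctly between any two of them.

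The accuracy averaged over all language pairs is therefore at least $s^2-o(1)$. By symmetry, this average is the accuracy of $\hat T_{12}$. Letting $s\uparrow f_c(t)$ proves (b). Part (a) follows from the inequality $f_c(1)\ge\theta_2(c)$, proved in Appendix A. ∎

**The number of languages.** For $a=\infty$, the optimal accuracy tends to zero if $k\le(1+o(1))/(2p)$. At $k=1/p$, $2/p$ and $3/p$ its limits are about $0.22$, $0.81$ and $0.97$. A chain of faithful translations between two sentences is not enough. At $k=1/p$ such a chain exists with probability about $\theta^2\approx0.63$.

**The role of the number of meanings.** For every $a<\infty$ there is a sharp threshold $c^*=\inf\{c:f_c(t)>0\}$. It is at most $2t$, because $\Psi_c(t)\ge c/2-t$. To see that it is sharp, let $c'>c$ and $\tau<t$. Counting the added arcs that fall inside $U_\tau$ gives $\Psi_{c'}(\tau)\ge(c'-c)f_c(t-)^2/2$. Letting $\tau\uparrow t$ shows that $f_c(t-)>0$ implies $f_{c'}(t)>0$. So the optimal accuracy vanishes for $c<c^*$ and stays positive for $c>c^*$.

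**The exceptional exponents.** At an atom of $\mathcal L_c$, neither bound in (b) can be improved in terms of $a$ alone. Approaching $a$ from either side through non-exceptional exponents and taking a diagonal sequence attains each bound.

### 4.4 ATTAINING THE LIMIT WITH LONG LOOPS

When $n$ is large, posterior sampling can be replaced by a direct reconstruction test. Filtering correspondences by loops is an established idea (Zach et al., 2010). We show which loop length makes it optimal.

**Algorithm 1: Loop filtering with length $L\ge2$**

1. List all cycles of $G$ of length at most $L$ whose sentences lie in distinct languages. Arcs may be traversed in either direction.
2. Keep the arcs that lie on a listed cycle.
3. For $x\in S_1$, output a sentence of $S_2$ joined to $x$ by kept arcs. If there is none, output $T_{12}(x)$.

**Theorem 4.** *Let $c>1$ and $n\ge(4k)^{2L}$. Algorithm 1 runs in expected time polynomial in $n$. If $L/\log k\to\infty$, its accuracy tends to the optimum $\theta_2(c)^2$. If $L\le(1-\epsilon)\log k/\log c$ for a fixed $\epsilon>0$, its accuracy tends to $0$.*

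*Proof.* Given the $\sigma_i$, the translators are independent and their mean matrices are doubly stochastic. So each sequence of distinct languages and directions supports $n$ paths in expectation. Step 1 thus explores $O(nk(2k)^L)$ paths in expectation, which gives the running time.

Deleting a nonempty set $D$ of arcs from a cycle leaves $|D|$ components. By (10), the expected number of listed cycles with an unfaithful arc is at most $\sum_{\ell\le L}(4k)^\ell\le2\sqrt n$. As $L\le\log n$, these cycles touch $o(n)$ meanings in expectation. For any other meaning $m$, the kept arcs at its sentences are exactly the arcs of $H_m$ on cycles of length at most $L$.

Vertex $1$ lies on such a cycle of $H$ with probability at most $\sum_{\ell\le L}(2kp)^\ell/k$. This tends to zero if $L\le(1-\epsilon)\log k/\log c$. The algorithm then outputs $T_{12}(x)$ whp, which proves the last claim.

Now let $L/\log k\to\infty$, so that $a=\infty$. Fix $0<s<\theta_2(c)$. By Appendix A there is $\tau>1$ with $s<f_c(\tau)$. Take $\eta$ and a rigid $K\subseteq H$ from Lemma 2, with $\zeta$ small. We may assume $|K|\le ck$.

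Decompose $K$ by ball growing (Awerbuch, 1985), with $\xi=\zeta/(c+1)$. Grow a ball until the number of arcs leaving it is at most $\xi(1+e')$, where $e'$ is the number of arcs inside. Remove the ball and repeat. Each growth step multiplies $1+e'$ by more than $1+\xi$, so all radii are $O(\log k)$. The set $D$ of arcs between balls has $|D|\le\xi(|K|+k)\le\zeta k$.

Let $D'$ be the set of bridges of $K\setminus D$. Deleting $D\cup D'$ leaves at least $|D'|$ components, so (R1) gives $|D'|\le(\zeta k+|D'|)/\tau+\zeta k$. For small $\zeta$ it follows that $|D\cup D'|\le\eta k$. By (R2), the remaining graph has a component with at least $sk$ vertices.

Each remaining arc is not a bridge of its ball. It therefore lies on a fundamental cycle of a breadth-first tree of that ball, and this cycle has length $O(\log k)\le L$. So whp kept arcs connect at least $sk$ of the sentences of a given meaning. By symmetry among the languages, the accuracy is at least $s^2-o(1)$. Theorem 3(a) supplies the matching upper bound. ∎

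## 5 CONCLUSIONS

With independent errors, a fixed number of languages leaves the accuracy of dual learning bounded away from one, and removing all reconstruction error can make a translator worse. Weak translators need on the order of $1/p$ languages, with the sharp constant and the limiting accuracy given by Theorem 3. In that regime zero reconstruction error costs nothing in the limit.

The model has no similarity structure among sentences. The bounds therefore measure what reconstruction alone provides, and a neural translator may exceed them by generalizing across sentences. We leave open whether the limit in Theorem 3(b) can be reached efficiently.

## A THE CORE AT DENSITY ONE

We prove $f_c(1)\ge\theta_2(c)$. This is trivial for $c\le1$, so let $c>1$. By Fact 1, $\Psi_c(1)>0$, and hence $f_c(1)>0$. Fix $0<\epsilon<\min(f_c(1),\theta)/3$ and take $\eta$ from Fact 2. Choose $0<h\le\eta/2$ with $f_c(1+h)>3\epsilon$.

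Let $C$ be the 2-core of $H$ and let $U=U_{1+h}(H)$. Applying (2) to single vertices shows $U\subseteq C$. Put $B=C\setminus U$, and let $d$ be the number of arcs between $B$ and $U$. The minimum degree of $C$ and (3) give
$$2e(B)+d\ge2|B|,\qquad e(B)+d\le(1+h)|B|.$$
Therefore $d\le2h|B|\le\eta k$.

Delete these $d$ arcs. Every path between two vertices of $C$ lies in $C$, so no remaining component meets both $U$ and $B$. By Facts 1 and 2, whp some remaining component contains all but at most $3\epsilon k$ vertices of $C$. Hence $\min(|U|,|B|)\le3\epsilon k$.

By (4), whp $|U|>3\epsilon k$, so $|B|\le3\epsilon k$. Using (4) and Fact 1 once more,
$$f_c(1)\ge f_c((1+h)-)\ge\theta_2(c)-3\epsilon.$$
Let $\epsilon\downarrow0$. ∎
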